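# Counting equilibria and stable equilibria in random non-gradient dynamics with a correlated Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean number of equilibria of $\partial_t\mathbf x=-A\mathbf x+\mathbf f(\mathbf x)$ in $\mathbb R^N$, where $\mathbf f$ is a stationary Gaussian field. Lacroix-A-Chez-Toine and Fyodorov conjectured the annealed complexities of all equilibria and of stable equilibria when $A$ is diagonal and the Jacobian of $\mathbf f$ has zero-range correlations. We prove both formulae, the second for bounded rates, and extend them to correlated Jacobians. The total complexity is obtained for every invertible $A$ and every covariance tensor satisfying a non-degeneracy condition and a Hilbert–Schmidt bound. Under a bound of the same kind, the complexity of stable equilibria is obtained when $A$ is bounded and positive definite and $\mathbf f$ is a non-degenerate gradient field of bounded strength, not necessarily isotropic, plus an independent zero-range non-gradient field. No gap in the relaxation spectrum is needed. For the translation-invariant part of the long-range tensor of Spivak and Zyuzin, the total complexity at weak disorder $c$ is of order $c^3\ln(1/c)$.

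## 1. Introduction and definition of the model

May's question about the stability of large complex systems [2] has a nonlinear counterpart: how many equilibria does the random system
$$\partial_t\mathbf x=-A\mathbf x+\mathbf f(\mathbf x),\qquad \mathbf x\in\mathbb R^N,\tag{1}$$
have, and how many of them are stable? The exponential growth rates of the two mean counts are called annealed complexities.

For $A=\mu I$ and isotropic fields, the total complexity was found in [3] for gradient flows and in [4] for non-gradient flows. The count by instability index followed in [5]. Ben Arous, Bourgade and McKenna [6, 7] treated rigorously isotropic gradient fields with relaxation rates bounded away from zero and infinity, as well as elastic manifolds with a fixed number of sites. Typical counts for isotropic non-gradient fields are studied in [8] on the sphere, and in [9] by the replica method.

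Our starting point is [1], which considers $A=\mathrm{diag}(\mu_i)$, a possibly gapless density of rates, and non-gradient fields with zero-range correlations. Its two formulae rest on self-averaging and large deviation hypotheses, and are offered as conjectures. It leaves open the case of a general covariance tensor, motivated by a wave scattering problem of Spivak and Zyuzin.

This paper removes those hypotheses and treats two classes of correlated tensors, described in Theorems 1 and 2. The main tool is that the Jacobian of a stationary Gaussian field is a Gaussian combination of *rank-one* matrices, along each of which the determinant is affine. Such sums are explicit in the plane-wave models of [10].

### 1.1 Definition of the model

Throughout, $A$ is real and invertible, and $\mathbf f$ is a centred stationary Gaussian field with $C^1$ paths. A matrix is *stable* if all its eigenvalues have positive real part. Let $\mathcal N_{\rm tot}$ count the equilibria of (1), and $\mathcal N_{\rm st}$ those at which $A-\nabla\mathbf f$ is stable.

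Brackets denote expectation, $\mathrm{tr}=N^{-1}\mathrm{Tr}$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Scalars stand for multiples of $I$. Put
$$X_{ij}=\partial_jf_i(0),\quad C_{ijkl}=\langle X_{ij}X_{kl}\rangle,\quad \mathcal E(q)=\langle XqX^T\rangle,\quad \mathcal E^*(p)=\langle X^TpX\rangle,$$
$$\|C\|^2=\sum_{ijkl}C_{ijkl}^2,\qquad \Lambda=\max\big(\|\mathcal E(I)\|_2,\|\mathcal E^*(I)\|_2\big).$$
For invertible $B$, let $\varrho(B)$ be the spectral radius of the map $p\mapsto B^{-T}\mathcal E^*(p)B^{-1}$ on symmetric matrices. The zero-range tensor of [1] is
$$C_{ijkl}=\frac cN\big[\delta_{ik}\delta_{jl}+\tau(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})\big],\qquad c>0,\quad 0\le\tau\le1.\tag{2}$$

Section 2 states the results and Section 3 proves the general formulae. Section 4 evaluates them for zero-range and power-law correlations. The appendices contain the random matrix estimates.

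## 2. Summary of the main results

### 2.1 Random matrix results

Fix $\sigma\ge0$ and let $W$ have independent $N(0,\sigma/N)$ entries. Let $\mathcal K$ be the set of probability measures on $[0,\infty)$ with $\sigma\int\lambda^{-2}d\mu\le1$; this condition is void if $\sigma=0$. For $\mu\in\mathcal K$ and $t>0$, Jensen's inequality in the variable $\lambda^{-2}$ gives
$$\int\frac{d\mu}{(\lambda+t)^2}\le\frac1{(\sqrt\sigma+t)^2},\qquad \int\frac{d\mu}{\lambda^2+t^2}\le\frac1{\sigma+t^2}.\tag{3}$$

**Proposition 1.** *Let $J$ be deterministic, real and symmetric.*

*(a) Fix $t>0$. Uniformly over $J>t$ with $\sigma\,\mathrm{tr}(J-t)^{-2}\le1$, with probability tending to one, $J+W$ is stable and $\det(J+W)\ge N^{-1}\det J$.*

*(b) Fix $R,L>0$, a bounded continuous $\varphi$, and $a>\sup_{\mathcal K}\int\varphi\,d\mu$. For large $N$, if $\mathrm{tr}J^2\le R$ and $\mathrm{tr}\,\varphi(J)\ge a$, then $J+W$ is stable with probability at most $e^{-LN}$.*

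The location of this stability boundary is known [11], and (a) is a variant of known results on outliers [12]. Part (b) supplies the superexponential bound that an annealed count requires.

### 2.2 Annealed complexities

*Total complexity.* Let $\phi(\lambda)=\frac12(\ln\lambda+\lambda^{-1}-1)$ for $\lambda\ge1$, and $\phi(\lambda)=0$ otherwise. The homogeneous model has complexity $\phi(c/\mu^2)$ [4]. Define
$$\Xi_{\rm tot}=\inf_{p>0}\ \mathrm{tr}\,\phi\big((A^TpA)^{-1}\mathcal E^*(p)\big),\tag{4}$$
where $p$ ranges over positive definite matrices and $\phi$ is applied to eigenvalues.

**Theorem 1.** *Suppose that $\kappa>0$ satisfies one of the following conditions:*

- *(H1) $\langle(u^TXv)^2\rangle\ge\kappa/N$ for all unit vectors $u,v$;*
- *(H2) $A$ and $X$ are symmetric, and $\mathrm{tr}\,p\mathcal E(p)\ge\kappa(\mathrm{tr}\,p)^2$ for all $p\ge0$.*

*If $\Delta=\|C\|\Lambda/(N\kappa^2)\le1/32$, then*
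$$\Big|\frac1N\ln\langle\mathcal N_{\rm tot}\rangle-\Xi_{\rm tot}\Big|\le3\Delta^{1/5}.$$

**Remark 1.** When $\kappa\asymp1$ and $\Lambda=O(\sqrt N)$, the error vanishes as soon as $\|C\|^2=o(N)$. This cannot be relaxed to $O(N)$. Take $A=2I$ and $X=\mathrm{diag}(g_i)+W$, with $\sigma=1$ and independent standard Gaussians $g_i$. Then $p=I$ gives $\Xi_{\rm tot}=0$, whereas Jensen's inequality gives $\langle\mathcal N_{\rm tot}\rangle\ge\langle|1+g_1/2|\rangle^N$, which grows exponentially.

**Corollary 1.** *One always has $\Xi_{\rm tot}\le\phi(\varrho(A))$. If $0<\kappa\le N\langle(u^TXv)^2\rangle\le\kappa'$ for all unit $u,v$, then also*
$$\Xi_{\rm tot}\ge\Big(\frac{\kappa}{\kappa'\|A\|\|A^{-1}\|}\Big)^2\phi(\varrho(A)).$$

When this prefactor stays bounded below, the trivialisation transition therefore occurs at $\varrho(A)=1$.

*Complexity of stable equilibria.* Let $\mathbf f$ be the sum of a stationary gradient field and an independent field with tensor (2) at $c=\sigma$, $\tau=0$. Thus $X=S+W$, with $S$ symmetric and independent of $W$. Put $\mathcal T(p)=\langle SpS\rangle$ and $h(x)=\ln(1+x)-x/(1+x)$, and define
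$$\Xi_{\rm st}=\sup\Big\{\mathrm{tr}\,h\big(A^{-1}\mathcal T(p)\big)-\tfrac12\mathrm{tr}\,p\mathcal T(p)\ :\ p\ge0,\ \varrho\big(A+\mathcal T(p)\big)\le1\Big\}.\tag{5}$$

**Theorem 2.** *Fix $\sigma\ge0$ and $K\ge1$. Consider a sequence of such models with $A$ symmetric, $0<A\le K$, $K^{-1}\le\langle S^2\rangle\le K$ and $\|C\|^2=o(N)$. Then*
$$\frac1N\ln\langle\mathcal N_{\rm st}\rangle-\Xi_{\rm st}\longrightarrow0 .$$

Stability here means that there is no unstable direction at all. The theorem covers, for example, the elastic manifolds of [6] with $n$ sites and $d$ components per site, with or without the non-gradient force. There $\|C\|^2=O(N/d)$, so $n$ may grow arbitrarily fast as $d\to\infty$.

*Two explicit cases.*

**Corollary 2.** *Let $C$ be given by (2), with $c,\tau$ fixed, and let $\mu_i$ be the singular values of $A$. Let $\Upsilon(c)$ and $\nu(c)$ be the least non-negative numbers such that*
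$$\frac cN\sum_i\frac1{\mu_i^2+\Upsilon^2}\le1,\qquad \frac cN\sum_i\frac1{(\mu_i+\nu)^2}\le1 .$$
*Then, uniformly in $A$,*
$$\frac1N\ln\langle\mathcal N_{\rm tot}\rangle=\int_0^c\frac{\Upsilon^2(w)}{2w^2}dw+O(N^{-1/10}).$$
*If moreover $\tau>0$ and $A$ is symmetric with $0<A\le K$, then*
$$\frac1N\ln\langle\mathcal N_{\rm st}\rangle=\int_0^c\frac{\nu^2(w)}{2w^2}dw-\frac{1-\tau}{2c\tau}\nu^2(c)+o(1).$$

These are the two formulae of [1], written with the empirical density of rates.

**Corollary 3.** *Let $A=\mathrm{diag}((i/N)^{2/3})$ and $C_{ijkl}=\frac cN(1+|i-k|+|j-l|)^{-2/3}$. Then $N^{-1}\ln\langle\mathcal N_{\rm tot}\rangle$ converges to the quantity $\Xi(c)$ in (20) below, and $\Xi(c)\asymp c^3\ln(1/c)$ as $c\to0$.*

For the same rates, zero-range correlations give order $c^3$ [1].

**Remark 2.** The Spivak–Zyuzin tensor, as written in [1], has an extra factor $\frac12[(j/l)^{1/3}+(l/j)^{1/3}]$, where $j,l$ label the field components. With this factor it is not a covariance for large $N$. Indeed, in the normalisation of [1], each $Y_j=N^{-1}\sum_i\partial_if_j$ would have variance $O(N^{-2/3})$, while $\langle Y_1Y_N\rangle\asymp N^{-1/3}$. This is why Corollary 3 omits the factor.

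## 3. Derivation of the complexities for a correlated Gaussian field

### 3.1 Kac–Rice formula and rank-one decomposition

**Lemma 1.** *(a) For Borel $w\ge0$, the sum of $w(A-\nabla\mathbf f)$ over all equilibria has mean $\langle w(A-X)|\det(A-X)|\rangle/|\det A|$.*

*(b) In law, $X=\sum_ag_aE_a$. Here the sum is finite, the $g_a$ are independent standard Gaussians, and $E_a=u_av_a^T$ with $|u_a|=|v_a|$. If $X$ is symmetric, one can take $v_a=u_a$. Every such sum arises from a stationary field.*

*Proof.* (a) Let $\mathcal N_w(\mathbf y)$ be the same sum over the solutions of $A\mathbf x-\mathbf f(\mathbf x)=\mathbf y$. Translating $\mathbf x$ by $A^{-1}\mathbf y$ shows that its law does not depend on $\mathbf y$. For a probability density $\varphi$, the area formula gives
$$\int\varphi(\mathbf y)\mathcal N_w(\mathbf y)\,d\mathbf y=\int\varphi(A\mathbf x-\mathbf f(\mathbf x))\,(w|\det|)(A-\nabla\mathbf f(\mathbf x))\,d\mathbf x .$$
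Take expectations, replace $(\mathbf f(\mathbf x),\nabla\mathbf f(\mathbf x))$ by $(\mathbf f(0),X)$, and integrate over $\mathbf x$.

(b) The spectral representation gives $C_{ijkl}=\int\xi_j\xi_l\,\mathrm{Re}\,\Sigma_{ik}(d\xi)$, where $\Sigma$ is a positive semidefinite matrix-valued measure. So $C$ lies in the closed convex cone generated by the tensors $uv^T\otimes uv^T$ with $u,v$ unit vectors. These generators form a compact set and have trace one. Their finite positive combinations therefore already form a closed cone.

If $X$ is symmetric, so is each $E_a$, and a sign can be absorbed in $g_a$. For the converse, use the field $\sum_au_a(g_a\sin v_a\!\cdot\!\mathbf x+g_a'\cos v_a\!\cdot\!\mathbf x)$. ∎

By (a), there are almost surely no degenerate equilibria. Since $X$ and $-X$ have the same law, we work with $A+X$ from now on. For $\epsilon>0$ put $\omega=\epsilon^{-4}\|C\|\Lambda$.

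**Lemma 2.** *Let each of the families $(x_a)$, $(y_a)$ be either $(u_a)$ or $(v_a)$. If $B,B'$ are complex matrices of norm at most $1/\epsilon$, then $\sum_{a,a'}|x_a^TBE_{a'}B'y_a|^2\le\omega$.*

*Proof.* View $C=\sum_a(u_a\otimes v_a)(u_a\otimes v_a)^T$ as a matrix, and define $C'$ in the same way from $x_a\otimes y_a$. With $L=B\otimes B'^T$, the sum equals $\mathrm{Tr}(C'LCL^*)\le\epsilon^{-4}\|C'\|_2\|C\|$. Finally,
$$\|C'\|_2^2\le\sum_{a,a'}(x_a\cdot x_{a'})^2|y_a|^2|y_{a'}|^2=\Big\|\sum_a|y_a|^2x_ax_a^T\Big\|_2^2\le\Lambda^2.\qquad∎$$

### 3.2 Total complexity

For complex $M$ and real positive definite $P,Q$, define
$$H(M;P,Q)=\frac12\ln\det\begin{pmatrix}P&M\\-M^*&Q\end{pmatrix},\qquad \begin{pmatrix}P&M\\-M^*&Q\end{pmatrix}^{-1}=\begin{pmatrix}p&-b^*\\b&q\end{pmatrix}.$$
Thus $p=(P+MQ^{-1}M^*)^{-1}$ and $q=(Q+M^*P^{-1}M)^{-1}$. If $P,Q\ge\epsilon$, all four blocks of the inverse have norm at most $1/\epsilon$. Also $H(M;\epsilon,\epsilon)=\frac12\ln\det(MM^*+\epsilon^2)$.

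Write $p_a=u_a^Tpu_a$, $q_a=v_a^Tqv_a$ and $b_a=v_a^Tbu_a$. The determinant formula for a rank-two perturbation gives
$$H(M+zE_a)-H(M)=\tfrac12\ln\big(|1+zb_a|^2+|z|^2p_aq_a\big).$$
Let $\partial_a$ be the derivative in the real direction $E_a$. At $z=0$ we obtain
$$\partial_aH=\mathrm{Re}\,b_a,\qquad\partial_a^2H=p_aq_a-\mathrm{Re}\,b_a^2,\qquad\partial_z\partial_{\bar z}H=\tfrac12p_aq_a.\tag{6}$$
In particular, $\partial_a^2e^H=p_aq_ae^H$ for real $M$.

The non-degeneracy hypothesis enters only through
$$\mathrm{Tr}\,p\mathcal E(q)\ge\frac\kappa N\mathrm{Tr}\,p\ \mathrm{Tr}\,q.\tag{7}$$
Under (H1) this holds for all real $p,q\ge0$. Under (H2) we use it only with $p=q$.

**Lemma 3.** *Let $M$ be real, and symmetric in case (H2). For $t,\epsilon>0$,*
$$\ln\langle|\det(M+\sqrt tX)|\rangle\ge H(M;\epsilon,\epsilon)-\frac{N\epsilon^2}{2\kappa t}.$$

*Proof.* Put $\epsilon_r=\epsilon(1-r/t)$ and $\zeta(r)=\langle\exp H(M+\sqrt rX;\epsilon_r,\epsilon_r)\rangle$. Here $\mathrm{Tr}\,p=\mathrm{Tr}\,q$, and $p=q$ in case (H2). Gaussian integration by parts and (7) give, for $0<r<t$,
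$$\zeta'=\Big\langle e^H\Big[\tfrac12\mathrm{Tr}\,p\mathcal E(q)-\frac\epsilon t\mathrm{Tr}\,p\Big]\Big\rangle\ge-\frac{N\epsilon^2}{2\kappa t^2}\zeta .$$
Integrate from $0$ to $t$. ∎

Next we extend (4) to the function
$$V(s,P,Q)=\ln|\det A|+\inf_{p>0}\Big\{\tfrac12\mathrm{Tr}\,pP+\mathrm{Tr}\,\phi\big((A^TpA)^{-1}(Q+s\mathcal E^*(p))\big)\Big\}.$$
The following lemma identifies $V$ with the action of a matrix Dyson equation, whose unique solvability is known [13]. Closely related variational formulae for Fuglede–Kadison determinants are due to Mai and Speicher [14] in the centred case and to Kargin [15] in the shifted case. We give a direct proof of what we need.

**Lemma 4.** *For $s\ge0$ and $P,Q>0$, the system*
$$p^{-1}=\hat P+A\hat Q^{-1}A^T,\quad q^{-1}=\hat Q+A^T\hat P^{-1}A,\quad \hat P=P+s\mathcal E(q),\quad\hat Q=Q+s\mathcal E^*(p)\tag{8}$$
*has a unique solution $p,q>0$. It satisfies $\mathrm{Tr}\,p\hat P=\mathrm{Tr}\,q\hat Q\le N$. The function $V$ is $C^1$, and*
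$$V=H(A;\hat P,\hat Q)-\tfrac s2\mathrm{Tr}\,p\mathcal E(q),\quad 2\nabla_PV=p,\quad2\nabla_QV=q,\quad2\partial_sV=\mathrm{Tr}\,p\mathcal E(q).\tag{9}$$

*Proof.* The objective is $C^1$. It diverges, locally uniformly in the parameters, when $\|p\|$ or $\|p^{-1}\|$ does. Let $p$ be a minimiser, and put $B=A^TpA$ and $\hat Q=Q+s\mathcal E^*(p)$. Choose a basis with $w_i^TBw_j=\delta_{ij}$ and $w_i^T\hat Qw_j=\lambda_i\delta_{ij}$, and set $q=\sum2\phi'(\lambda_i)w_iw_i^T\ge0$. Stationarity reads
$$P+s\mathcal E(q)=A\Big(\sum_i2\lambda_i\phi'(\lambda_i)w_iw_i^T\Big)A^T .$$
The left side is positive definite, so every $\lambda_i>1$. The sum in brackets is then $B^{-1}-\hat Q^{-1}$, and $q=\hat Q^{-1}-\hat Q^{-1}B\hat Q^{-1}$. With Woodbury's identity this gives (8). Both traces in the statement equal $N-\mathrm{Tr}B\hat Q^{-1}$, and substitution gives the value of $V$.

Given two solutions, let $r\ge1$ be the least number with $r^{-1}p\le p'\le rp$ and $r^{-1}q\le q'\le rq$. Suppose $r>1$. Since $P,Q>0$, the pairs $\hat P,\hat P'$ and $\hat Q,\hat Q'$ are comparable within a factor $r'<r$. By (8), so are $p,p'$ and $q,q'$, a contradiction. Hence the solution and the minimiser are unique. The envelope theorem gives the derivatives and their continuity. ∎

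Take $P=Q=\epsilon$. The trace identity gives $\mathrm{Tr}\,p=\mathrm{Tr}\,q$ and $s\,\mathrm{Tr}\,p\mathcal E(q)\le N$. In case (H2), uniqueness gives $p=q$. Thus $\partial_sV\le N/2s$, and (7) gives $\mathrm{Tr}\,p\le N/\sqrt\kappa$ at $s=1$. The objective increases with $\epsilon$, so $V(1,\epsilon,\epsilon)$ decreases to $V_0:=\ln|\det A|+N\Xi_{\rm tot}$ as $\epsilon\downarrow0$. Consequently
$$V(1,\epsilon,\epsilon)\le V_0+N\epsilon/\sqrt\kappa,\qquad V(1-t,\epsilon,\epsilon)\ge V_0+\tfrac N2\ln(1-t).\tag{10}$$

The central step compares the annealed average over real noise with a quenched average over complex noise. Complex noise is used for second moments of determinants in [16], and the Hamilton–Jacobi viewpoint is familiar from mean-field disordered systems [17].

**Lemma 5.** *For $0\le s\le1$, $\ \big|\ln\langle\exp H(A+\sqrt sX;\epsilon,\epsilon)\rangle-V(s,\epsilon,\epsilon)\big|\le\omega$.*

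*Proof.* Let $z_a$ be independent standard complex Gaussians. For real $M$ and $P,Q\ge\epsilon$ put
$$F(r,M,P,Q)=\Big\langle H\Big(M+\sqrt r\sum_az_aE_a;P,Q\Big)\Big\rangle .$$
By conjugation symmetry, the averages of $p,q,b$ are real.

Differentiating a block of the inverse in $z_{a'}$ or $\bar z_{a'}$ gives $\pm\sqrt rBE_{a'}B'$ or $\pm\sqrt rBE_{a'}^TB'$, where $B,B'$ are blocks of the inverse. The Gaussian Poincaré inequality and Lemma 2 therefore bound each of $\sum_a\mathrm{Var}\,p_a$, $\sum_a\mathrm{Var}\,q_a$ and $\sum_a\mathrm{Var}\,b_a$ by $2r\omega$. By (6), $\partial_rF=\frac12\sum_a\langle p_aq_a\rangle$, and hence
$$\Big|\partial_rF-\tfrac12\sum_a\big(\partial_a^2F+(\partial_aF)^2\big)\Big|\le r\omega,\qquad\Big|\partial_rF-\tfrac12\mathrm{Tr}\,\langle p\rangle\mathcal E(\langle q\rangle)\Big|\le r\omega.\tag{11}$$

Let $\zeta(r)=\langle\exp F(r,A+\sqrt{s-r}X,\epsilon,\epsilon)\rangle$. The first bound gives $|\zeta'|\le r\omega\zeta$. So the logarithm in the statement, which is $\ln\zeta(0)$, lies within $\omega/2$ of $\ln\zeta(s)=F(s,A,\epsilon,\epsilon)$.

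Now fix $M=A$, put $D=F-V$, and denote the solution of (8) by $(p_V,q_V)$. We have $2\nabla_PF=\langle p\rangle$ and $2\nabla_QF=\langle q\rangle$. The second bound and (9) give
$$\big|\partial_rD-\mathrm{Tr}\,\mathcal E(\langle q\rangle)\nabla_PD-\mathrm{Tr}\,\mathcal E^*(p_V)\nabla_QD\big|\le r\omega .$$
Solve $\dot P=-\mathcal E(\langle q\rangle)$, $\dot Q=-\mathcal E^*(p_V)$ backwards from $P(s)=Q(s)=\epsilon$. Both matrices increase as $r$ decreases, and the velocities are continuous and bounded. A solution therefore exists down to $r=0$, where $D=0$ by (9). Integrating along it gives $|D(s,\epsilon,\epsilon)|\le\omega/2$. ∎

*Proof of Theorem 1.* Take $t=\Delta^{1/5}\le\frac12$ and $\epsilon=t\sqrt\kappa$, so that $\omega=Nt$. Since $|\det M|\le e^{H(M;\epsilon,\epsilon)}$, Lemma 5 and (10) give $\ln\langle|\det(A+X)|\rangle\le V_0+2Nt$.

For the lower bound, write $X=\sqrt{1-t}X'+\sqrt tX''$ with independent copies. Apply Lemma 3 to $X''$, then Lemma 5 to $X'$:
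$$\ln\langle|\det(A+X)|\rangle\ge V(1-t,\epsilon,\epsilon)-\tfrac32Nt\ge V_0-3Nt .$$
Lemma 1(a) completes the proof. ∎

*Proof of Corollary 1.* For $r>\varrho=\varrho(A)$, a Neumann series gives $p>0$ with $\mathcal E^*(p)\le rA^TpA$. This proves the upper bound.

Under the two-sided assumption, the Perron–Frobenius theorem gives $q_0>0$ with $\mathcal E(q_0)=\varrho Aq_0A^T$. Fix $p>0$ and put $Q=\mathcal E^*(p)$. Let $Q^{-1/2}A^TpAQ^{-1/2}$ have eigenvalues $1/\lambda_i$ and orthonormal eigenvectors $e_i$. The probability weights $\alpha_i\propto e_i^TQ^{1/2}q_0Q^{1/2}e_i$ satisfy $\sum\alpha_i/\lambda_i=1/\varrho$. Since $\phi$ is convex in $1/\lambda$, we get $\sum\alpha_i\phi(\lambda_i)\ge\phi(\varrho)$.

Both $Q$ and $\mathcal E(q_0)$ have condition number at most $\kappa'/\kappa$. Hence $N\alpha_i\le(\kappa'\|A\|\|A^{-1}\|/\kappa)^2$, and the claim follows. ∎

### 3.3 Complexity of stable equilibria

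We now prove Theorem 2. Constants in $O(\cdot)$ depend only on $K$ and $\sigma$, unless a subscript says otherwise.

By Lemma 1, $S=Tg$, where $Tx=\sum x_au_au_a^T$ and $g$ is a standard Gaussian vector. Then $\mathcal T=TT^*$ and $\mathcal E(p)=\mathcal E^*(p)=\mathcal T(p)+\sigma\,\mathrm{tr}\,p$. We use the seminorm
$$|p|^2=\mathrm{Tr}\,p\mathcal T(p)=\sum_a(u_a^Tpu_a)^2\le\mathrm{Tr}\,p^2\mathcal T(I)\le K\|p\|_2^2 .$$
Call $p$ *admissible* if it satisfies the constraints in (5). Let $\Psi_*$ be the supremum over admissible $p$ of
$$\Psi(p)=\ln\det B_p-\mathrm{Tr}\,B_p^{-1}\mathcal T(p)-\tfrac12|p|^2,\qquad B_p=A+\mathcal T(p).$$
Then $\Psi_*=\ln\det A+N\Xi_{\rm st}$. We must show that $\ln Z=\Psi_*+o(N)$, where $Z=\langle\det(A+X)\mathbf 1_{\rm stable}\rangle$. Four facts will be used.

(i) For $B>0$, $\varrho(B)$ is the norm of the self-adjoint map $q\mapsto B^{-1/2}\mathcal E(B^{-1/2}qB^{-1/2})B^{-1/2}$. Testing it on $I$ gives $|B^{-1}|^2\le N\varrho(B)$. If $B'\ge B$, then $B'^{-1/2}B^{1/2}$ is a contraction, so $\varrho(B')\le\varrho(B)$.

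(ii) If $\mathcal E(p)\le BpB$ for some $p>0$, then $\varrho(B)\le1$, because the map defining $\varrho$ preserves order.

(iii) A large constant multiple of $I$ is admissible, so $\Psi_*\ge-O(N)$. Also $\Psi(p)\le KN+\sqrt{KN}|p|-\frac12|p|^2$. We may therefore restrict to $|p|^2=O(N)$.

(iv) Uniformly over $B>0$ with $\varrho(B)\le1$,
$$\langle|\det(B+S)|\rangle\le\langle|\det(B+S+W)|\rangle\le e^{o(N)}\det B.\tag{12}$$
The first inequality is Jensen's. The second follows from Theorem 1 and Corollary 1, since $\Lambda=O(\sqrt N)$. If $\sigma>0$, (H1) holds with $\kappa=\sigma$. If $\sigma=0$, (H2) holds with $\kappa=K^{-3}$, because $K^{-1}\mathrm{Tr}\,p\le\mathrm{Tr}\,p\mathcal T(I)\le\sqrt{KN}|p|$.

#### Lower bound

Fix $t\in(0,1)$ and an admissible $p$ with $|p|^2=O(N)$. Put $B=B_p$, $J_0=B+Tg$ and $x=T^*(p+2tK)$. Consider the finite measure
$$\mathbb Q(E)=\langle|\det J_0|\mathbf 1_E\rangle/\det B .$$

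First, $\mathbb Q(J_0>0)\ge1$. Indeed, by Lemma 1 this is the mean number of non-degenerate minima of
$$\tfrac12\mathbf x^TB\mathbf x+\sum_a(g_a\cos u_a\!\cdot\!\mathbf x+g'_a\sin u_a\!\cdot\!\mathbf x).$$
This function has a global minimum, which is almost surely non-degenerate.

Second, let $r>0$. A Gaussian shift, together with (i) and (12), gives
$$\int e^{rx\cdot g}d\mathbb Q\le e^{r^2|x|^2/2+o(N)}\frac{\det(B+rTx)}{\det B}\le\exp\big(r\,\mathrm{Tr}B^{-1}Tx+\tfrac12r^2|x|^2+o(N)\big).$$
Taking $r$ small shows that $\mathbb Q(x\cdot g>\mathrm{Tr}B^{-1}Tx+tN)\to0$.

Third, consider the event $\sigma\,\mathrm{tr}(J_0^2+t^2)^{-1}\ge1$, which is empty if $\sigma=0$. On it, for $0<r\le t^2/2$,
$$\mathrm{tr}(J_0^2+r)^{-1}\ge\mathrm{tr}(J_0^2+t^2)^{-1}+\frac{t^2}2\mathrm{tr}(J_0^2+t^2)^{-2}\ge\frac1\sigma+\frac{t^2}{2\sigma^2}.$$
Integrate in $r$, and apply Lemma 3 to $W$ with $\epsilon^2=t^2/2$. This gives
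$$\langle|\det(J_0+W)|\rangle_W\ge|\det J_0|\,e^{Nt^4/8\sigma^2}.$$
By (12), the $\mathbb Q$-measure of the event tends to zero.

Thus, on an event of $\mathbb Q$-measure at least $1-o(1)$,
$$J_0>0,\qquad\sigma\,\mathrm{tr}(J_0+t)^{-2}\le1,\qquad x\cdot g\le\mathrm{Tr}B^{-1}Tx+tN .$$
On this event, $J=A+T(g+x)\ge J_0+2t$ satisfies the assumptions of Proposition 1(a), and $\det J\ge\det J_0$. Shifting $g$ by $x$ in the definition of $Z$ introduces the density $e^{-x\cdot g-|x|^2/2}$. Therefore
$$\ln Z\ge\ln\det B-\mathrm{Tr}B^{-1}Tx-\tfrac12|x|^2-tN-o(N)\ge\Psi(p)-O(tN)-o(N).$$
The last step uses $|B^{-1}|\le\sqrt N$. Optimising over $p$ and letting $t\to0$ gives $\ln Z\ge\Psi_*-o(N)$.

#### Upper bound

Fix $\delta\in(0,1)$, and then $\epsilon>0$ small in terms of $\delta$. Put $z=\delta+i\epsilon$, $J=A+S$, and
$$\chi(\lambda)=\frac1{(\lambda+\delta)_+^2+\epsilon^2},\qquad a=(\sqrt\sigma+\delta/2)^{-2},\qquad a'=(\sqrt\sigma+\delta/3)^{-2}.$$
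The function $\chi$ is bounded, $C^1$ and non-increasing.

*Step 1: removing $W$.* Gaussian concentration for $\|X\|_2$ shows that $\mathrm{tr}J^2>R$ has probability at most $e^{-LN}$ for large $R=R(L)$. With the arithmetic–geometric mean inequality, it also gives $\langle\det(A+X)^2\rangle\le e^{O(N)}$.

Now apply Proposition 1(b), (3) and the Cauchy–Schwarz inequality. Up to a superexponentially small error in $Z$, we may restrict to matrices $J$ satisfying
$$\mathrm{tr}\,\chi(J)\le a,\qquad\mathrm{tr}(J^2+\delta^2)^{-1}\le(\sigma+\delta^2/2)^{-1},\qquad|\det(J+i\delta)|\le e^{\delta N}|\det(J+z)| .$$
For such $J$, formula (A1) below gives $\langle\det(J+W)^2\rangle_W\le O_\delta(1)\det(J^2+\delta^2)$, since the sum in (A1) increases with $|D|^2$. So for every fixed $\beta,L>0$ and large $N$,
$$Z\le e^{2\delta N}\langle e^{\Phi(J)}\rangle+e^{-LN},\qquad\Phi(J)=\ln|\det(J+z)|-\beta N\big(\mathrm{tr}\,\chi(J)-a\big)_+^2.\tag{13}$$

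*Step 2: a deterministic maximisation.* The function $\Phi$ is $O_{\beta,\epsilon}(\sqrt N)$-Lipschitz. Let $\mu_y$ be the spectral measure of the free model $A+Ty+\mathsf S$ of Appendix B. Lemmas 6 and 7, with Jensen's inequality for the penalty, give $\ln\langle e^{\Phi(J)}\rangle\le\max_y\Gamma(y)+o(N)$, where
$$\Gamma(y)=N\int\ln|\lambda+z|\,d\mu_y-\beta N\Big(\int\chi\,d\mu_y-a\Big)_+^2-\tfrac12|y|^2.$$
Let $y$ be a maximiser. We may assume $\Gamma(y)\ge\Psi_*$, since otherwise we already have the required bound.

Because $\int\lambda^2d\mu_y=O(1+|y|^2/N)$, the first and last terms of $\Gamma$ sum to at most $O(N)$. By (iii), a large enough $\beta=\beta(\delta)$ then forces $\int\chi\,d\mu_y\le a'$.

Write $G=\mathbb E(A+Ty+\mathsf S+z)^{-1}=b-iq$, with $b,q$ real symmetric and $q>0$. Since $\chi'\le0$, stationarity of $\Gamma$ gives $y=T^*(b+p_1)$ for some $p_1\ge0$. The Dyson equation (B1) becomes
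$$G^{-1}=B+iR,\qquad B=A+\delta+\mathcal T(p_1),\qquad R=\epsilon+\mathcal T(q).\tag{14}$$
Hence $q=GRG^*$, $b=GBG^*>0$ and $\|G\|\le1/\delta$. Moreover $\mathrm{tr}\,q=\epsilon\int|\lambda+z|^{-2}d\mu_y\le\epsilon a'$. Since $\sigma a'\le1$, it follows that
$$\mathcal E(q)\le R,\qquad \|q\|_2+\|R\|_2+\|B^{-1}-b\|_2=O_\delta(\sqrt{\epsilon N}).\tag{15}$$
By (B2) and the inequality $|\det(B+iR)|\le\det(B+R)$,
$$\Gamma(y)\le\ln\det(B+R)-\mathrm{Tr}\,b\mathcal T(p_1)-\tfrac12|p_1|^2.\tag{16}$$
As in (iii), this implies $|p_1|^2=O(N)$.

*Step 3: an admissible point.* Put $\tilde B=R^{-1/2}BR^{-1/2}>0$. The inequality $(\tilde B+1)^{-2}\le(\tilde B^2+1)^{-1}$ says that
$$q':=(B+R)^{-1}R(B+R)^{-1}\le q .$$
So $\mathcal E(q')\le R=(B+R)q'(B+R)$, and (ii) gives $\varrho(B+R)\le1$.

Set $p=p_1+q+K(\delta+\epsilon)$. Then $B_p\ge B+R$, so $p$ is admissible by (i). Again by (i),
$$\mathrm{Tr}B_p^{-1}\mathcal T(p)\le\mathrm{Tr}B^{-1}\mathcal T(p_1)+\sqrt N|p-p_1| .$$
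By (15), $|p-p_1|\le(O(\delta)+O_\delta(\sqrt\epsilon))\sqrt N$. Comparing with (16) term by term, and using (15) once more, we obtain
$$\Gamma(y)\le\Psi(p)+\big(O(\delta)+O_\delta(\sqrt\epsilon)\big)N .$$
Insert this in (13) with $L$ large. Let $N\to\infty$, then $\epsilon\to0$, then $\delta\to0$. This proves Theorem 2. ∎

## 4. Analysis of the complexities for zero-range and power-law correlations

### 4.1 Zero-range correlations

We prove Corollary 2. For (2), $\mathcal E^*(p)=c\,\mathrm{tr}\,p+2c\tau p/N$. Condition (H1) holds with $\kappa=c$, and $\Delta=O(N^{-1/2})$.

*Total complexity.* Put
$$\xi(c)=\max_{y\ge0}\Big\{\frac1{2N}\sum_i\ln(1+y/\mu_i^2)-\frac y{2c}\Big\}.\tag{17}$$
The maximum is attained at $y=\Upsilon^2(c)$. Thus $\xi'=\Upsilon^2/2c^2$, and $\xi$ is the first integral in the corollary. Lemma 3 gives $\langle\mathcal N_{\rm tot}\rangle\ge e^{N\xi}$ for every $N$.

For the upper bound, test (4) with $p=(AA^T+y)^{-1}$ and $y=\Upsilon^2+c/\sqrt N$. Then $\mathcal E^*(p)\le1+2/\sqrt N$. Since $\lambda\phi'(\lambda)\le\frac12$,
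$$\Xi_{\rm tot}\le\frac1N\sum_i\phi(1+y/\mu_i^2)+N^{-1/2}.$$
The first term equals $\xi$ at $y=\Upsilon^2$, and its derivative in $y$ is at most $1/2c$ beyond that point. So $\Xi_{\rm tot}\le\xi+2N^{-1/2}$, and Theorem 1 applies.

*Stable equilibria.* Here $\sigma=c(1-\tau)$ and $\mathcal T(p)=c\tau(\mathrm{tr}\,p+2p/N)$. By (i),
$$c\,\mathrm{tr}B^{-2}\le\varrho(B)\le c\,\mathrm{tr}B^{-2}+2c\|B^{-1}\|^2/N.\tag{18}$$
Put $\nu=\nu(c)\le\sqrt c$ and $k(x)=\mathrm{tr}\,h(xA^{-1})-x^2/2c\tau$. We have
$$k'(x)=x\big[\mathrm{tr}(A+x)^{-2}-1/c\tau\big].$$
So $k$ is non-increasing on $[\nu,\infty)$, and $k(x+t)\ge k(x)-O(t)$ for bounded $x$ and $t\in(0,1)$.

Fix such a $t$. By (3), with $c$ in place of $\sigma$, and by (18), the scalar $p$ with $\mathcal T(p)=\nu+t$ is admissible for large $N$. Hence $\Xi_{\rm st}\ge k(\nu)-O(t)$.

Conversely, let $p$ be admissible with $|p|^2=O(N)$, and put $x=c\tau\,\mathrm{tr}\,p=O(1)$. The matrix $B_p-(A+x)$ is positive semidefinite with trace $2x$. Writing
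$$\mathrm{Tr}\,h(A^{-1}\mathcal T(p))=\ln\det(A^{-1}B_p)+\mathrm{Tr}AB_p^{-1}-N,$$
we see that the objective in (5) is at most $k(x)+2/N$. Also, (18) and (3) give
$$c\,\mathrm{tr}(A+x+t)^{-2}\le c\,\mathrm{tr}(B_p+t)^{-2}+O_t(1/N)\le1$$
for large $N$. So $x+t\ge\nu$, and $k(x)\le k(\nu)+O(t)$.

Thus $\Xi_{\rm st}=k(\nu)+o(1)$. At $\tau=1$, $k(\nu)$ is the maximum of $k$ and has $c$-derivative $\nu^2/2c^2$. For general $\tau$ it differs from this value by $-(1-\tau)\nu^2/2c\tau$, which gives the stated formula. ∎

### 4.2 Power-law correlations

We prove Corollary 3. Let $\varpi(dt)=t^{-1/3}e^{-t}dt/\Gamma(2/3)$ on $(0,\infty)$. Let $\Theta_t=(e^{-t|i-k|})_{i,k}$, the Toeplitz matrix with symbol
$$P_t(\theta)=\frac{\sinh t}{\cosh t-\cos\theta}\ge\tanh(t/2).$$
Then $C_{ijkl}=\frac cN\int(\Theta_t)_{ik}(\Theta_t)_{jl}\,d\varpi$. So $C$ lies in the cone of Lemma 1 and comes from a stationary field, and
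$$\mathcal E(q)=\mathcal E^*(q)=c\int\Theta_t\,\mathrm{tr}(\Theta_tq)\,d\varpi .$$
Condition (H1) holds with $\kappa\asymp c$. Summing squares of entries gives $\Lambda=O(c\sqrt N)$ and $\|C\|=O(cN^{1/3})$. Hence $\Delta=O(N^{-1/6})$.

*The limit.* For $0\le x\in L^2(\varpi)$, put $\Theta[x]=\int x(t)\Theta_t\,d\varpi$ and $P[x]=\int x(t)P_t\,d\varpi$. We claim that
$$\frac{V(1,\epsilon,\epsilon)}N=\max_{x\ge0}\Big\{\frac1N\ln|\det(A+i\epsilon+i\Theta[x])|-\frac{\|x\|^2}{2c}\Big\}.\tag{19}$$
A maximiser exists by weak compactness. It satisfies $x(t)=c\,\mathrm{tr}\,\Theta_tp$, where $p=(R+AR^{-1}A)^{-1}$ and $R=\epsilon+\Theta[x]$. Thus $(p,p)$ solves (8), and (9) proves the claim.

In particular the maximiser satisfies $x\le c/\epsilon$. The symbols $P[x]$ of such functions form a relatively compact subset of $L^1$, as one sees by cutting off small $t$.

We next use the classical Kac–Murdock–Szegő argument. Let $Y$ be the Toeplitz matrix of an even symbol $y\ge0$. Then
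$$\frac1N\ln|\det(A+i\epsilon+iY)|\longrightarrow\frac1\pi\int_0^\pi\!\!\int_0^1\ln|r^{2/3}+i\epsilon+iy(\theta)|\,dr\,d\theta .$$
For trigonometric polynomials, expand the logarithm about $i\ell$ with $\ell$ large. The series converges in norm uniformly in $N$, and the normalised trace of each monomial converges to the corresponding integral. Both sides are $1/\epsilon$-Lipschitz in $y\in L^1(d\theta/\pi)$. The convergence therefore holds for all $y\ge0$, uniformly on compact sets.

The function $\psi(y)=\frac12\int_0^1\ln(1+y^2r^{-4/3})dr$ is Lipschitz. Let $N\to\infty$ and then $\epsilon\to0$ in (19). By (10) and Theorem 1, the complexity converges to
$$\Xi(c)=\sup_{x\ge0}\Big\{\frac1\pi\int_0^\pi\psi\big(P[x](\theta)\big)d\theta-\frac{\|x\|^2}{2c}\Big\}.\tag{20}$$

*Weak disorder.* We have $\psi(y)\lesssim y^{3/2}$, with the reverse bound for $y\le1$. Also $P_t(\theta)\asymp t/(t^2+\theta^2)$ for $t\le1$, and $P_t\asymp1$ for $t\ge1$.

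For the lower bound, take $x(t)=at^{-1/3}$ on $[a^{3/2},1]$ and zero elsewhere. Then $\|x\|^2\lesssim a^2\ln(1/a)$, and $P[x](\theta)\gtrsim a\theta^{-2/3}$ on $[a^{3/2},\frac12]$. The integral in (20) is therefore $\gtrsim a^{3/2}\ln(1/a)$. Choosing $a$ to be a small multiple of $c^2$ gives $\Xi(c)\gtrsim c^3\ln(1/c)$.

For the upper bound, let $n=\lceil3\log_2(1/c)\rceil$. Since $\psi$ is Lipschitz, the part of $x$ on $t\le2^{-n}$ contributes $O(c\|x\|)$ to the integral. Let $x_0$ be the norm of $x$ on $(\frac12,\infty)$, and $x_j$ its norm on $(2^{-j-1},2^{-j}]$ for $1\le j<n$. For $\theta\asymp2^{-k}$, the remaining part of $P[x](\theta)$ is
$$\lesssim2^{2k/3}\sum_{j<n}2^{-2|j-k|/3}x_j .$$
By Young's convolution inequality, its contribution is $\lesssim\sum_{j<n}x_j^{3/2}\le n^{1/4}\|x\|^{3/2}$. Maximising over $\|x\|$ gives $\Xi(c)\lesssim nc^3$. ∎

## 5. Conclusion

Under the hypotheses of Theorem 1, the total complexity is the homogeneous complexity averaged over directions, in the metric that makes this average least. Under those of Theorem 2, the stable complexity is determined by the best shift of $A$ into the trivial phase that the gradient part of the field can produce.

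Stable equilibria for non-symmetric $A$, or for a correlated non-gradient part, are not treated here. All the results concern mean counts, which are predicted to exceed typical counts when a gradient part is present [9].

## Appendix A. Stability of a symmetric matrix under a real Ginibre perturbation

Proposition 1 is trivial for $\sigma=0$, so let $\sigma>0$. By orthogonal invariance we take $J$ diagonal. For a complex diagonal $D$, expansion in minors gives
$$\langle|\det(D+W)|^2\rangle=\sum_kk!\Big(\frac\sigma N\Big)^ke_{N-k}(|D|^2)\le\frac{|\det D|^2}{1-\sigma\,\mathrm{tr}|D|^{-2}}.\tag{A1}$$
Here $e_k$ is the elementary symmetric polynomial, and the inequality holds when the denominator is positive. For fixed $k$ and bounded $D$,
$$\langle|\mathrm{Tr}(DW)^k|^2\rangle\le(k+1)(\sigma\,\mathrm{tr}|D|^2)^k+O(1/N).\tag{A2}$$
Indeed, a Wick pairing glues two directed $k$-cycles into a graph with $k$ edges and at most $k$ vertices. It has $k$ vertices only if it is a disjoint union of cycles. Then either the two cycles are identified, which gives $k$ pairings, or each winds twice around its own cycle, which gives at most one.

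### A.1 Proof of Proposition 1(a)

We follow the method of Bordenave, Chafaï and García-Zelada [18]. Take any sequence of matrices $J$ satisfying the assumptions, and put $D_z=(J+z)^{-1}$. By (3),
$$\sigma\,\mathrm{tr}|D_z|^2\le r:=\Big(1+\frac t{2\sqrt\sigma}\Big)^{-2}<1\qquad\text{for }\mathrm{Re}\,z>-t/2 .$$
By (A1), the holomorphic functions $d_N(z,w)=\det(I+wD_zW)$ are tight on $\{\mathrm{Re}\,z>-t/2,\ |w|<r^{-1/2}\}$. Let $d$ be a subsequential limit in law, so that $d(z,0)=1$.

For fixed $z$, (A2) shows that the $k$-th Taylor coefficient of $\ln d(z,\cdot)$ has second moment at most $2r^k$. The series therefore converges almost surely on the whole disc, and $d(z,\cdot)$ has no zero there. This holds for a countable dense set of $z$, and hence for all $z$ by Hurwitz's theorem.

So with probability tending to one, $|d_N(z,1)|\ge1/N$ on $\{\mathrm{Re}\,z\ge0,\ |z|\le3\sqrt\sigma\}$. There are no other zeros with $\mathrm{Re}\,z\ge0$ when $\|W\|\le3\sqrt\sigma$, and this event also has probability tending to one. ∎

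### A.2 Proof of Proposition 1(b)

Put $M=J+W$. Suppose that along a subsequence $\mathrm{tr}J^2\le R$, the spectral measure of $J$ tends to $\mu$, and $M$ is stable with probability at least $e^{-LN}$. By compactness, it suffices to show that $\mu\in\mathcal K$.

Call an event *negligible* if its probability is $o(e^{-LN})$. Fix $R'$ such that $\|W\|>R'$ is negligible. Put
$$U_N(z)=\frac1N\ln|\det(M+z)|,\qquad U(z)=\int\ln|\lambda+z|\,d\mu .$$

*Step 1: far from the real axis.* Fix $z$ with $\mathrm{Im}\,z>2R'$. Expanding $\ln\det(I+D_zW)$ and using (A2) shows that $U_N(z)\to U(z)$ in probability. On the convex set $\|W\|\le R'$, $U_N(z)$ is $O(1/N)$-Lipschitz in the standardised entries of $W$. By Gaussian concentration, any fixed deviation from $U(z)$ is negligible.

*Step 2: least singular values at several points.* Let $s_1\le s_2\le\cdots$ denote singular values. Fix distinct reals $z_1,\dots,z_k$ and $\gamma'>0$, and let $t=e^{-\gamma'N}$. We claim that
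$$\mathbb P\big(\|M\|\le N,\ s_1(M+z_j)\le t\text{ for all }j\big)\le N^{O_k(1)}t^k.\tag{A3}$$
As in [19], test the inverses on an independent uniform unit vector $e$. Given the event in (A3), with probability at least $\frac12$ we have $|(M+z_j)^{-1}e|\ge1/(Nt)$ for all $j$. It is therefore enough to bound, for fixed $e$, the probability that these inequalities hold and $\|M\|\le N$.

Let $\Pi=I-ee^T$, and let the unit vector $n_j$ span the kernel of $\Pi(M+z_j)$. These vectors depend only on $\Pi M$, which is independent of $e^TM$. On our event, $(M+z_j)n_j=t_je$ with $|t_j|\le Nt$.

Let $\ell_i$ be the Lagrange polynomials with $\ell_i(-z_j)=\delta_{ij}$. On the same event,
$$|\ell_i(M)n_j-\delta_{ij}n_j|\le N^{O_k(1)}t,\qquad\|\ell_i(M)\|\le N^{O_k(1)}.$$
Apply $\ell_i(M)$ to a linear combination of the $n_j$ whose largest coefficient has index $i$. This shows that the Gram matrix of the $n_j$ is at least $N^{-O_k(1)}$. Given any $\Pi M$ with this last property, the Gaussian vector $(e^T(M+z_j)n_j)_j$ has density at most $N^{O_k(1)}$. This proves (A3).

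*Step 3: on the real axis.* Fix $r,\gamma>0$ and a compact interval $I\subset(0,\infty)$ of positive length. We claim that, outside a negligible event, some $z\in I$ satisfies
$$U_N(z)\ge\frac12\int\ln\big((\lambda+z)^2+r\big)d\mu-\frac r{2\sigma}-5\gamma.\tag{A4}$$

For fixed $z$ and $\epsilon$, the function $H(M+z;\epsilon,\epsilon)$ is $O(1/\epsilon)$-Lipschitz in the standardised entries. Its mean is therefore at least $\ln\langle|\det(M+z)|\rangle-O(\epsilon^{-2})$. Lemma 3 and concentration show that, outside a negligible event, $N^{-1}H(M+z;\epsilon,\epsilon)$ satisfies (A4) with $\gamma$ in place of $5\gamma$. It remains to bound
$$H(M+z;\epsilon,\epsilon)-NU_N(z)=\tfrac12\sum_j\ln\big(1+\epsilon^2/s_j(M+z)^2\big).$$

We use Szarek's estimate in the shifted form given in [20]: there is an absolute constant $K_0$ such that, for every real deterministic $M_0$, every $j\le N$ and every $x>0$,
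$$\mathbb P\big(s_j(M_0+W)\le\sqrt\sigma\,jx/N\big)\le(K_0x)^{j^2}.$$
So outside a negligible event, $s_j(M+z)\ge\sqrt\sigma\,j(K_0N)^{-1}e^{-(L+1)N/j^2}$ for all $j$. The terms with $j>j_0$ then sum to at most $(L+1)N/j_0+O(\epsilon N)$. Choose $j_0$ and $\epsilon$ to make this at most $2\gamma N$.

Now apply (A3) to $k$ points of $I$, with $\gamma'=\gamma/j_0$ and $k\gamma'>L$. Outside a negligible event, the first $j_0$ terms sum to at most $2\gamma N$ at one of these points. This proves the claim.

*Step 4: harmonic continuation.* For large $N$, finitely many negligible events cannot cover the event of stability. A diagonal argument therefore gives stable realisations $M$ with $\|W\|\le R'$ and two further properties:

- $U_N\to U$ on a countable dense subset of $\{\mathrm{Re}\,z>0,\ \mathrm{Im}\,z>2R'\}$;
- for all rational $r,\gamma$ and all $I$ with rational endpoints, the conclusion of Step 3 holds eventually.

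The eigenvalue distributions of these matrices lie in the right half-plane and have bounded second moments. Along a further subsequence, $U_N$ thus converges locally uniformly on $\mathrm{Re}\,z>0$ to a harmonic function. By unique continuation and conjugation symmetry, this function equals $U$ off the real axis.

Hence the distributional Laplacian of $U$ vanishes on $\mathrm{Re}\,z>0$, which means that $\mu$ is supported on $[0,\infty)$. The limit of $U_N$ then equals $U$ on the positive axis as well. Now (A4) gives
$$\int\ln\Big(1+\frac r{(\lambda+z)^2}\Big)d\mu\le\frac r\sigma\qquad(r,z>0).$$
Letting $r\to0$ and then $z\to0$ shows that $\mu\in\mathcal K$. ∎

## Appendix B. Two properties of the gradient part

We work under the hypotheses of Theorem 2. The covariance $TT^*$ of $S$ has operator norm at most $K$, and its squared Hilbert–Schmidt norm is at most $\|C\|^2=o(N)$. The first lemma is an elementary mean-field bound of the kind studied in [21].

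**Lemma 6.** *If $\Phi$ is $\ell\sqrt N$-Lipschitz for $\|\cdot\|_2$, with $\ell$ fixed, then*
$$\ln\langle e^{\Phi(S)}\rangle\le\sup_y\big\{\langle\Phi(Ty+S)\rangle-\tfrac12|y|^2\big\}+o(N).$$

*Proof.* Call the supremum $\Gamma_*$, and fix $r\in(0,1)$. Split $g=g'+g''$, where $g'$ is the projection on the eigenvectors of $T^*T$ with eigenvalue above $r$. There are $k=o(N)$ of these.

Put $\psi(y)=\langle\Phi(Ty+Tg'')\rangle$. Gaussian concentration in $g''$ gives $\langle e^{\Phi(S)}\rangle\le e^{r\ell^2N/2}\langle e^{\psi(g')}\rangle$.

Since $\langle\|Tg'\|_2^2\rangle\le Kk$, we have $\psi(y)-\frac12|y|^2\le\Gamma_*+o(N)$ uniformly in $y$. Using this at $y=0$, together with the Lipschitz bound, also gives
$$\psi(y)-\tfrac12|y|^2\le\Gamma_*+o(N)+K\ell^2N-\tfrac14|y|^2 .$$
Average the two bounds with weights $1-r$ and $r$, and integrate over $\mathbb R^k$:
$$\langle e^{\psi(g')}\rangle\le(2/r)^{k/2}\exp\big(\Gamma_*+rK\ell^2N+o(N)\big).$$
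Let $N\to\infty$ and then $r\to0$. ∎

Let $\mathsf S=\sum_au_au_a^T\otimes\mathsf s_a$, where the $\mathsf s_a$ are free standard semicircular elements. Let $\mathbb E$ apply their tracial state entrywise. The spectral measure of $M+\mathsf S$ is taken with respect to $\mathrm{tr}\circ\mathbb E$.

We use the following standard result [13, 22]. For $\mathrm{Im}\,\Omega>0$, the matrix $G=\mathbb E(\Omega+\sqrt s\,\mathsf S)^{-1}$ is the unique solution with $\mathrm{Im}\,G<0$ of
$$G^{-1}=\Omega-s\mathcal T(G).\tag{B1}$$
We take $\Omega$ complex symmetric. By uniqueness, $G$ is then symmetric too.

The function $L(s,\Omega)=\mathrm{Tr}\,\mathbb E\ln(\Omega+\sqrt s\,\mathsf S)$ satisfies
$$\nabla_\Omega L=G,\qquad\partial_sL=\frac1{2s}\mathrm{Tr}(I-\Omega G)=-\tfrac12\mathrm{Tr}\,G\mathcal T(G).$$
Consequently
$$L=\mathrm{Tr}\ln G^{-1}+\tfrac s2\mathrm{Tr}\,G\mathcal T(G),\tag{B2}$$
because the two sides agree at $s=0$ and have the same derivative in $s$.

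**Lemma 7.** *Let $\varphi(\lambda)=\ln|\lambda+z|$ with $\mathrm{Im}\,z>0$, or let $\varphi$ be continuous with finite limits at $\pm\infty$. Then $\langle\mathrm{tr}\,\varphi(M+S)\rangle-\mathrm{tr}\,\mathbb E\varphi(M+\mathsf S)\to0$, uniformly over real symmetric $M$.*

*Proof.* Put $\tilde L=\langle\mathrm{Tr}\ln(\Omega+\sqrt sS)\rangle$ and $\tilde G=\nabla_\Omega\tilde L$. For $\mathrm{Im}\,\Omega\ge\epsilon$ and $s\le1$, integration by parts, the Poincaré inequality and Lemma 2 applied to $S$ give
$$\partial_s\tilde L=-\tfrac12\mathrm{Tr}\,\tilde G\mathcal T(\tilde G)+O(\omega),\qquad\omega=o(N).$$
Solve $\dot\Omega=\frac12\mathcal T(\tilde G+G)$ backwards from $\Omega(1)=M+z$, with $\epsilon=\mathrm{Im}\,z$. The imaginary part increases as $s$ decreases, and the velocity is bounded. Along this path, $\tilde L-L$ has derivative $O(\omega)$, and it vanishes at $s=0$.

This proves the claim for $\ln|\lambda+z|$ and for $\arg(\lambda+z)$. By Stieltjes inversion, the latter functions and the constants span a dense subspace of $C([-\infty,\infty])$. ∎
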